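# On the Number of Groups Needed for Anonymous Estimation with an Uninformative Mixture

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider estimation from n anonymous samples that come from K groups of known sizes, when the mixture of the K distributions does not depend on the parameter. The Fisher information of the mixture is then zero. We determine exactly how many groups are needed for anonymity to cost only a constant factor nonetheless. Take a scalar parameter, group sizes proportional to n, and regular finite-alphabet models that may vary with n and have average Fisher information at most one per labelled sample. Some sequence of such models has worst-case mean squared error O(1/n) if and only if K ≥ 8. Some sequence admits uniformly root-n consistent estimation if and only if K ≥ 4. For a D-dimensional parameter and p-th power loss, the threshold is K > 2(D+p)+1. The lower bound holds on general sample spaces. Besides the invariance of the mixture, it assumes only growing group sizes and a Hellinger bound between nearby parameters.**

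## I. Introduction

When data from several kinds of sources are pooled and stripped of their origin, one expects only the mixture distribution to matter. Chen and Wang studied this expectation for point estimation [1] and hypothesis testing [2]. In their setting, n independent samples come from K groups of known sizes and are observed in an unknown order. They showed that the type of the samples suffices for minimizing the worst-case risk. For a fixed regular model on a finite alphabet, and under an equicontinuity condition, [1, Theorem 3.2] states that the Fisher information (FI) of the type is n times that of the mixture, plus o(n). If the mixture does not depend on the parameter, the leading term vanishes, and anonymity appears to cost more than any constant factor.

In this work, we ask how far this conclusion extends beyond a fixed finite alphabet. An example shows what is at stake. Cut a circle into K equal arcs, rotate them by θ, and let the k-th group draw n/K uniform points from the k-th arc. The mixture is uniform for every θ. However, at the true angle each arc holds exactly n/K points. As a trial angle moves away from θ, the arc counts perform a random walk in dimension K−1, and a wrong angle fits the data only when this walk returns to its starting point. A return after j steps has probability at most of order $j^{-(K-1)/2}$, and $\sum_j j^2 j^{-(K-1)/2}$ converges exactly when K ≥ 8.

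We make two contributions. First, we turn the example into smooth, full-support, finite-alphabet models, depending on n, in which anonymous estimation of a D-dimensional parameter attains the labelled rate under p-th power loss whenever K > 2(D+p)+1. Second, and this is the main result, we prove that no sequence of models with growing groups and a parameter-free mixture does so with fewer groups. Here the labelled rate is the one set by the Hellinger distance between nearby parameters (Definition 2.2).

The lower bound faces two difficulties. The groups may overlap on many different scales, so there is no random walk to begin with. We show that, on a suitable part of the parameter space, heavily overlapping groups can be merged, which leaves a field of Poisson counts. This field need not be stationary, isotropic, or Markov. We handle it by showing that a bounded risk would itself force enough regularity for a second moment argument.

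### Related works

The distance between a shuffled sample and an i.i.d. sample from its mixture was bounded by Tang and Polyanskiy [3], Han and Niles-Weed [4], and Liang and Han [5]. These bounds do not stay bounded as the groups approach mutual singularity, which is the regime that decides our question. Shvets [6] treats fixed alphabets with full support and points out that the Fisher constant should use the fixed-composition covariance rather than that of the mixture. The same correction applies to the prefactor in [1]: in the Bernoulli example there, the sample mean already gives FI at least $n(1-2\alpha)^2/(\theta(1-\theta))$. Both constants vanish when the mixture is parameter-free, and our proofs use neither. With disjoint supports, our problem is an instance of learning from the label proportions of one bag [7].

The thresholds in the circle example reflect Pólya's theorem [8] and the moments of last exit times [9]. Alon, Elboim, Pach, and Tardos [10] use similar return probabilities to count fair splittings of a random necklace. The proof of Theorem 3.2(b) adapts an idea from the recurrence criterion of Conze [11] and Schmidt [12] for stationary planar walks. We are not aware of an earlier sharp threshold on the number of groups for anonymous estimation.

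## II. Problem Formulation and Preliminaries

### A. Problem formulation

Fix K ≥ 2 and D ≥ 1. Put $m=K-1$, $[K]=\{1,\dots,K\}$, and $\Theta=[0,1]^D$, with Euclidean norm $|\cdot|$. A *model* consists of a standard Borel space $\mathcal X$, group sizes $n_1,\dots,n_K$ with sum n, and distributions $P_{k;\theta}$ on $\mathcal X$. The sample $X^n$ has independent coordinates, $n_k$ of which follow $P_{k;\theta}$. A possibly randomized estimator observes $\pi(X^n)$ for an unknown permutation π. For p > 0 and r > 0, define

$$\mathsf R_p=\inf_{\hat\theta}\sup_{\theta,\pi}\mathbb E_\theta\big|\hat\theta(\pi(X^n))-\theta\big|^p,\qquad 
\mathsf P(r)=\sup_{\hat\theta}\inf_{\theta,\pi}\Pr\nolimits_\theta\big\{|\hat\theta(\pi(X^n))-\theta|\le r\big\}.$$

Shuffling the input uniformly at random cannot worsen either criterion. Hence, as in [1, Theorem 3.1], we may restrict attention to estimators based on the unordered sample.

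*Definition 2.1 (Invariant mixture):* A model has an *invariant mixture* if the measure $\mu=\sum_k n_kP_{k;\theta}$ does not depend on θ.

*Definition 2.2 (Resolution):* Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A model has *resolution at most* N ≥ 1 if

$$\sum_k n_kH^2(P_{k;\theta},P_{k;\phi})\le1\quad\text{whenever }|\theta-\phi|\le 1/N.$$

The labelled samples at two such parameters have Hellinger affinity at least 1/2. By Le Cam's two-point bound, even an estimator that knows π has risk at least of order $N^{-p}$. Thus $\mathsf R_p=O(N^{-p})$ implies that anonymity costs at most a constant factor.

We call a model *regular* if $\mathcal X$ is finite and every $P_{k;\theta}(x)$ is positive and infinitely differentiable in θ. Its labelled FI matrix is $I(\theta)=\sum_kn_kI_{P_k}(\theta)$. If $I(\theta)\preceq N^2\,\mathrm{Id}$ for all θ, then integrating along a segment bounds the sum in Definition 2.2 by $N^2|\theta-\phi|^2/4$, so the resolution is at most N.

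### B. Poisson estimates and spanning trees

The letters c and C denote positive constants that may change from line to line. They depend only on K and D unless stated otherwise. We use three elementary facts.

**(F1)** By Stirling's formula, every atom of $\mathrm{Poi}(\lambda)$ is at most $C(1+\lambda)^{-1/2}$. The atoms within $\lfloor\sqrt\lambda\rfloor$ of $\lfloor\lambda\rfloor$ are at least $c(1+\lambda)^{-1/2}$. Also, $\mathrm{TV}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$ [13].

For $z\in\mathbb R^K$ and $S\subseteq[K]$, write $z(S)=\sum_{k\in S}z_k$, and let $\mathbf e_k$ be the k-th unit vector. Call $S_1,\dots,S_m$ a *basis* if the numbers $z(S_i)$ determine every zero-sum vector z. For nonnegative numbers $r=(r_S)_{S\subseteq[K]}$, put

$$V(r)=\min_{\text{bases}}\ \prod_{i=1}^m(1+r_{S_i})^{1/2}.$$

**(F2)** Let Z be a random zero-sum integer vector with $\operatorname{Var}Z(S)\le r_S$ for all S. With probability at least 3/4, Z lies in a set of at most $CV(r)$ points that depends only on r and $\mathbb EZ$. This follows from Chebyshev's inequality on a minimizing basis.

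**(F3)** Give the complete graph on [K] nonnegative weights and take a maximum spanning tree. Deleting a tree edge $e=\{k,l\}$ leaves a component $S_e$ containing k. Every zero-sum z satisfies $z=\sum_e z(S_e)(\mathbf e_k-\mathbf e_l)$, so the sets $S_e$ form a basis. No edge leaving $S_e$ is heavier than e. Hence the total weight leaving $S_e$ is at most $K^2$ times the weight of e.

## III. Main Results

We begin with the construction.

*Theorem 3.1 (Enough Groups Attain the Labelled Rate):* Let K ≥ 2D+2. In each of the following cases, there are a model with an invariant mixture and resolution at most N, and an estimator, such that

$$\sup_{\theta,\pi}\Pr\nolimits_\theta\{|\hat\theta-\theta|>r/N\}\le C\,r^{D-(K-1)/2}\quad\text{for all }r\ge1.\tag{1}$$

(a) $N\ge4\sqrt K$ and the sizes $n_k\ge DN$ are arbitrary. The model is regular, has O(N) letters, and satisfies $I(\theta)\preceq N^2\,\mathrm{Id}$.

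(b) N = n is a multiple of 2DK and $n_k=n/K$. The $P_{k;\theta}$ are uniform on unions of arcs and do not depend on n.

In both cases, $\mathsf R_p=O(N^{-p})$ if K > 2(D+p)+1, and $\mathsf R_p=O(N^{-p}\log N)$ if K = 2(D+p)+1.

*Proof:* The last assertion follows by integrating (1) over $r\le\sqrt DN$. We prove (1).

*Part 1 (A Cyclic Model):* Index the groups modulo K, and let L ≥ 1 be an integer with $n_k\ge2DL$ for all k. Let $g:\mathbb R\to[0,1]$ equal 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. There is a *shared* letter $(k,j,i)$ for every $k\in[K]$, $j\in[D]$, $i\in[L]$. Only groups k and k+1 emit it, with

$$n_kP_{k;\theta}(k,j,i)=g(L\theta_j-i+1),\qquad n_{k+1}P_{k+1;\theta}(k,j,i)=1-g(L\theta_j-i+1).$$

Group k thus puts probability $DL/n_k\le1/2$ on shared letters. It puts the rest on one private letter. The mixture is invariant.

A vector $v\in\{0,\dots,L\}^D$ attributes the letter $(k,j,i)$ to group k if $i\le v_j$, and to group k+1 otherwise. It attributes private letters to their owners. Let $F_k(v)$ be the number of samples attributed to group k, minus $n_k$. The estimator is $\hat\theta=\hat v/L$, where $\hat v$ minimizes $\|F(v)\|_\infty$.

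*Part 2 (Error Probability):* Let $u_j=\lfloor L\theta_j\rfloor$. The vector u can misattribute only samples at the letters $(k,j,u_j+1)$. Let ξ be the number of samples at these letters. Then $\|F(u)\|_\infty\le\xi$, so $\hat v=v$ implies

$$\|F(v)-F(u)\|_\infty\le2\xi.\tag{2}$$

This event depends only on the counts of shared letters.

The letter counts of group k are independent Poisson variables conditioned to have sum $n_k$. Relative to the unconditioned law, the density of its shared counts is an atom of $\mathrm{Poi}(n_k-DL)$ divided by $\Pr\{\mathrm{Poi}(n_k)=n_k\}$. This is at most C by (F1). At the cost of a constant factor, we may therefore take the total counts of the shared letters to be i.i.d. $\mathrm{Poi}(1)$.

We have $F_k(v)-F_k(u)=G_k-G_{k-1}$, where $G_k$ is a signed sum of the counts of $\|v-u\|_1$ letters of the form $(k,\cdot,\cdot)$. Condition on the counts that make up ξ. The $G_k$ remain independent, and each still involves at least $\|v-u\|_1-D$ free counts. At least half of these have the same sign, so by (F1) the atoms of $G_k$ are at most $C(1+|v-u|)^{-1/2}$.

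Given $G_K$, event (2) confines $G_1,\dots,G_m$ in turn to $4\xi+1$ values each. Since ξ is Poisson with mean at most KD,

$$\Pr\{\hat v=v\}\le C(1+|v-u|)^{-m/2}.$$

As m > 2D, summing over v gives (1) with L in place of N. In both cases below, L ≥ cN.

*Part 3 (The Two Cases):* For (a), take $L=\lfloor N/(4\sqrt K)\rfloor$ and $g=\sin^2\psi$, where ψ is smooth, rises from 0 to π/2 on [0,1], is constant outside, and has $0\le\psi'\le2$. Then $g'^2/g+g'^2/(1-g)\le16$, with 0/0 read as 0. For each k and j, at most one index i has a nonzero derivative. Hence $I(\theta)$ is diagonal with entries at most $16KL^2\le N^2$.

To obtain full support, replace $P_{k;\theta}$ by $(1-\eta)P_{k;\theta}+\eta\mu/n$, with $\eta=N^{-K}/n$. This preserves μ and does not increase the FI. It changes the law of the sample by at most $N^{-K}$ in total variation, which is absorbed in (1) because only $r\le\sqrt DN$ matters.

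For (b), take D disjoint copies of the circle $\mathbb R/2K\mathbb Z$. Let $P_{k;\theta}$ be uniform on the union, over j, of the arc $[2k-2+\theta_j,\,2k+\theta_j)$ of the j-th circle. The mixture is uniform. The sum in Definition 2.2 equals $(n/D)\|\theta-\phi\|_1$, so the resolution is at most n. Cut each segment $[2k,2k+1)$ into $L=n/(2DK)$ equal cells, and regard the segments $[2k-1,2k)$ as the private letter of group k. This gives the cyclic model with g linear on [0,1]. ■

The next theorem shows that these thresholds cannot be lowered.

*Theorem 3.2 (Fewer Groups Never Do):* Fix K and D. Consider any sequence of models with invariant mixtures and resolution at most N, where $N\to\infty$ and $\min_kn_k\to\infty$.

(a) If p > 0 and K ≤ 2(D+p)+1, then $N^p\,\mathsf R_p\to\infty$.

(b) If K ≤ 2D+1, then $\mathsf P(r/N)\to0$ for every fixed r.

*Sketch of Proof:* We reduce the problem to recovering a lattice point u from the value F(u) of a known random field. Errors come from collisions $F(u)=F(v)$, whose probability is at least of order $|u-v|^{-m/2}$. The danger is that collisions occur in large, rare clusters. For (a), we show that a bounded risk implies a packing bound, that this bound improves itself by a power, and that the improved bound excludes such clusters. For (b), we count near collisions on many scales. Section IV gives the details. ■

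Taking D = 1 and $N=\sqrt n$ settles the question for the loss considered in [1].

*Corollary 3.1:* Let D = 1 and $n_k/n\to\alpha_k>0$. Consider sequences of regular models with invariant mixtures and $I(\theta)\le n$ for all θ. Some such sequence has worst-case mean squared error O(1/n) if and only if K ≥ 8. Some such sequence has estimators with $\sqrt n(\hat\theta-\theta)$ bounded in probability, uniformly in θ and π, if and only if K ≥ 4.

*Remark 3.1:* The regular models that attain these rates have alphabets of size $O(\sqrt n)$, so they do not contradict statements about a fixed finite alphabet. Theorem 3.2 assumes exact invariance of the mixture. We do not determine how fast the best possible $N^p\mathsf R_p$ diverges below the threshold.

## IV. Lower Bounds via Count Fields

This section proves Theorem 3.2. Let $T=[s]^D$, and call two lattice points *neighbours* if they are at distance one.

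*Definition 4.1 (Count field):* A *count field on T with step A* is given by a finite measure ν on a space $\mathcal Y$ and measurable labellings $\ell_u:\mathcal Y\to[K]$, $u\in T$, such that

1) $\nu(\ell_u=k)$ does not depend on u, for each k;
2) $\nu(\ell_u\ne\ell_v)\le A$ for neighbours u, v.

With Ξ a Poisson process of intensity ν, the field is $F(u)=\sum_{y\in\Xi}\mathbf e_{\ell_u(y)}$. A *decoder* assigns to each $z\in\mathbb Z^K$ a point $t(z)\in\mathbb R^D$, which may depend on Ξ and on independent randomness.

*Lemma 4.1 (Reduction):* Take a sequence of models as in Theorem 3.2, with estimators based on the unordered sample. There is $A<\infty$ with the following property. For all s and ε > 0, there are a member of the sequence, a point $u_0\in\mathbb Z^D$ with $(u_0+T)/N\subseteq\Theta$, a count field on T with step A, and a decoder, such that for every $u\in T$ the law of $t(F(u))$ is within ε in total variation of the law of $N\hat\theta-u_0$ under $\theta=(u_0+u)/N$.

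For two labellings $\ell,\ell'$, let $d_S(\ell,\ell')$ be the ν-measure of the set where exactly one of them lies in S. Each $d_S$ is a pseudometric. The variable $(F(u)-F(v))(S)$ has mean zero and variance $d_S(\ell_u,\ell_v)\le A\|u-v\|_1$.

Write $V(\ell,\ell')$ for V(r) with $r_S=d_S(\ell,\ell')$. For nonempty $B\subseteq T$, write V(B) for V(r) with $r_S=\max_{u,v\in B}d_S(\ell_u,\ell_v)$. Any basis separates every pair of labels, so $d_S\le\sum_id_{S_i}$. Therefore

$$V(\ell,\ell')^2\ge1+d_S(\ell,\ell')\quad\text{for every }S.\tag{3}$$

In the rest of this section, constants may also depend on A, on p, and on the constant Γ in (4). They never depend on s or on the field.

*Lemma 4.2 (Collisions):* For $u,v\in T$ and R > 0,

$$\Pr\{F(u)=F(v)\}\ge\frac c{V(\ell_u,\ell_v)},\qquad 
\Pr\{\|F(u)-F(v)\|_\infty\le R\}\ge c\Big(1+\frac{|u-v|}{R^2}\Big)^{-m/2}.$$

*Lemma 4.3 (Triple Collisions):* For $u,v,w\in T$, there is a labelling ℓ that is a function of $(\ell_u,\ell_v)$ and satisfies

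$$\Pr\{F(u)=F(v)=F(w)\}\le\frac C{V(\ell_u,\ell_v)\,V(\ell,\ell_w)}.$$

Lemma 4.1 is proved in Section V, and the other two in the Appendix.

*Proof of Theorem 3.2(a):* Suppose that $N^p\mathsf R_p$ is bounded along a subsequence, and apply Lemma 4.1 to nearly optimal estimators along it. Project the decoder onto $[1,s]^D$, so that its loss is bounded, and take ε small. We obtain constants A and Γ such that, for every s, some count field with step A has a decoder with

$$\mathbb E|t(F(u))-u|^p\le\Gamma\quad\text{for all }u\in T.\tag{4}$$

*Part 1 (A Packing Bound):* Fix $B\subseteq T$ and $v\in B$. By (F2), there is one set $\mathcal Z$ of at most $CV(B)$ vectors such that, for each $u\in B$, we have $F(u)\in F(v)+\mathcal Z$ with probability at least 3/4. By (4), $|t(F(u))-u|\le(4\Gamma)^{1/p}$ with probability at least 3/4. The expected number of $u\in B$ with both properties is thus at least |B|/2.

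For each $z\in F(v)+\mathcal Z$, at most C lattice points are within $(4\Gamma)^{1/p}$ of t(z). Hence

$$|B|\le C\,V(B).\tag{5}$$

*Part 2 (A Second Moment Bound):* Define

$$U(B)=\sup_\ell\sum_{w\in B}\frac1{V(\ell,\ell_w)},$$

where the supremum is over all labellings. For $u\in B$, let $Z_u=\{w\in B:F(w)=F(u)\}$. At most $K^{K^2}$ labellings are functions of $(\ell_u,\ell_v)$, so Lemmas 4.2 and 4.3 give

$$\mathbb E\big[\,|Z_u|\ \big|\ F(u)=F(v)\big]\le C\,U(B).$$

For every finite set Z and point t, the triangle inequality gives

$$\sum_{u,v\in Z}|u-v|^p\le2^{p+1}|Z|\sum_{u\in Z}|t-u|^p.$$

Apply this to each level set of F in B, with t the output of the decoder. Then use (4), Jensen's inequality conditionally on $F(u)=F(v)$, and Lemma 4.2:

$$\Gamma|B|\ \ge\ c\sum_{u,v\in B}|u-v|^p\,\mathbb E\frac{\mathbb 1\{F(u)=F(v)\}}{|Z_u|}\ \ge\ \frac c{U(B)}\sum_{u,v\in B}\frac{|u-v|^p}{V(\ell_u,\ell_v)}.\tag{6}$$

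*Part 3 (Improving the Packing Bound):* Fix a labelling ℓ. Partition B into classes $B_j$ according to the vector j with entries $j_S=\lfloor\log_2(1+d_S(\ell,\ell_w))\rfloor$, $S\subseteq[K]$. By the triangle inequality for $d_S$ and by (3), every $w\in B_j$ satisfies

$$V(\ell,\ell_w)\ge2^{-m}V(B_j),\qquad V(\ell,\ell_w)\ge2^{\|j\|_\infty/2}.\tag{7}$$

By (5) and (7), each class contributes at most C to the sum defining U(B). The classes with $2^{\|j\|_\infty/2}>|B|$ contribute at most 1 together. Counting the remaining classes gives

$$U(B)\le C\,(1+\log|B|)^{2^K}.$$

Any set B of at least two lattice points has $\sum_{u,v\in B}|u-v|^p\ge c|B|^{2+p/D}$. Since $V(\ell_u,\ell_v)\le V(B)$, inequality (6) yields

$$V(B)\ge c\,|B|^{1+p/D}(1+\log|B|)^{-2^K}\ge c\,|B|^{1+p/(2D)}.$$

Thus, with $\gamma=(1+p/(2D))^{-1}<1$, every nonempty $B\subseteq T$ satisfies

$$|B|\le C\,V(B)^\gamma.\tag{8}$$

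*Part 4 (Contradiction):* Use the same partition for B = T. By (7) and (8), class j now contributes at most $C\,2^{-(1-\gamma)\|j\|_\infty/2}$. This is summable over all j, so $U(T)\le C$.

For $u\ne v$, we have $V(\ell_u,\ell_v)\le C|u-v|^{m/2}$. The hypothesis on K says that $p-m/2\ge-D$. Applying (6) to T gives

$$\Gamma s^D\ge c\sum_{u\ne v\in T}|u-v|^{-D}\ge c\,s^D\log s.$$

This is false for large s. ■

*Proof of Theorem 3.2(b):* Suppose that $\mathsf P(r/N)$ is bounded away from zero along a subsequence. Lemma 4.1 gives A and q > 0 such that, for every s, some count field with step A has a decoder with $\Pr\{|t(F(u))-u|\le r\}\ge q$ for all u. Each value of F can serve at most $(2r+1)^D$ points u. Hence

$$\mathbb E|F(T)|\ge\rho s^D,\qquad\rho=q(2r+1)^{-D}.$$

By adding unused labels, we may assume m = 2D.

*Part 1 (Choice of Scales):* Order T lexicographically. Let $I_u^h$ indicate that no earlier v with $\|v-u\|_\infty\le h$ has $F(v)=F(u)$. The first occurrence of every value of F is counted. So $a(h)=s^{-D}\sum_u\mathbb EI_u^h$ lies in [ρ,1], and it is nonincreasing in h.

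Let $\mathcal Y_u^h$ be the set of points whose label is not constant over $\{v\in T:\|v-u\|_\infty\le h\}$. The variable $I_u^h$ depends only on $\Xi\cap\mathcal Y_u^h$, and $\nu(\mathcal Y_u^h)\le\lambda_h:=AD(2h+1)^D$.

Fix an integer J ≥ 1 and put $\eta=2^{-JD}$. Given h, let R be the least power of two with $R^2\ge h$ and $\Pr\{\mathrm{Poi}(2\lambda_h)>R\}\le\eta$, and put $h'=2^JR^2$. Starting from h = 1, apply the map $h\mapsto h'$ a total of $1/\eta$ times, and take s to be the last value. For the field with this s, some step satisfies $a(h)-a(h')\le\eta$. Fix that step.

For $0\le i\le J$, partition T into cubes of side $2^iR^2$, and write $u\sim_iv$ if u and v share a cube. We bound

$$\Sigma=\sum_{u\sim_Jv}\mathbb E\big[I_u^hI_v^h\,\mathbb 1\{\|F(u)-F(v)\|_\infty\le3R\}\big]$$

in two ways, with constants independent of J.

*Part 2 (Upper Bound):* Within a cube of side h′, the points v with $I_v^{h'}=1$ have distinct values of F. For each u, at most $(6R+1)^{2D}$ of these values are within 3R of F(u). The terms with $I_v^h=1$ and $I_v^{h'}=0$ contribute at most $\eta s^D(h')^D=s^DR^{2D}$. Hence $\Sigma\le Cs^DR^{2D}$.

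*Part 3 (Lower Bound):* Fix u and v. Let ζ count the points of Ξ in $\mathcal Y_u^h\cup\mathcal Y_v^h$, and let X be the contribution of all other points to $F(u)-F(v)$. Then X is independent of $(I_u^h,I_v^h)$. Moreover, $\|F(u)-F(v)-X\|_\infty\le\zeta$ and $\Pr\{\zeta>R\}\le\eta$. The (u,v) term of Σ is therefore at least

$$\mathbb E[I_u^hI_v^h]\Pr\{\|X\|_\infty\le2R\}-\eta\ \ge\ \mathbb E[I_u^hI_v^h]\Pr\{\|F(u)-F(v)\|_\infty\le R\}-2\eta.$$

By Lemma 4.2 and summation of a geometric series, the last probability is at least $c\sum_{i=0}^J2^{-iD}\mathbb 1\{u\sim_iv\}$. The Cauchy–Schwarz inequality over the cubes of side $2^iR^2$ gives

$$\sum_{u\sim_iv}\mathbb E[I_u^hI_v^h]\ge\rho^2s^D\,2^{iD}R^{2D}.$$

Consequently $\Sigma\ge(c\rho^2J-2)\,s^DR^{2D}$. For large J, this contradicts Part 2. ■

## V. Reduction to a Count Field

It remains to extract a count field from an arbitrary sequence of models. The following lemma, proved in the Appendix, says that a draw can be moved unnoticed between two groups with a large overlap.

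*Lemma 5.1:* Let $\mathsf L_{\mathbf c}$ be the law of an unordered sample with $c_j$ independent draws from $P_j$, $j\in[K]$. Let $k\ne l$, and suppose that $n_kP_k$ and $n_lP_l$ both dominate, setwise, one measure of mass $\omega>0$. If $c_k\ge n_k/2$ and $c_l\ge n_l/2$, then

$$\mathrm{TV}(\mathsf L_{\mathbf c+\mathbf e_k},\mathsf L_{\mathbf c+\mathbf e_l})\le C/\sqrt\omega.$$

*Proof of Lemma 4.1:* For $u\in\mathbb Z^D\cap[0,N]^D$, put $w_k^u=n_k\,dP_{k;u/N}/d\mu$. Invariance of the mixture lets us take $\sum_kw_k^u=1$. Write $w_S^u=\sum_{k\in S}w_k^u$, and define

$$\delta_{uv}^2=\sum_k\big(\sqrt{w_k^u}-\sqrt{w_k^v}\big)^2,\qquad\sigma_S(u)^2=\int\min(w_S^u,w_{S^c}^u)\,d\mu.$$

For neighbours u and v, the resolution bound says that $\int\delta_{uv}^2\,d\mu\le1$. We have $|\sqrt{w_S^u}-\sqrt{w_S^v}|\le\delta_{uv}$, and likewise for $S^c$. Since $w_S$ and $w_{S^c}$ change by opposite amounts, $|w_S^u-w_S^v|\le2\delta_{uv}\min(w_S^u,w_{S^c}^u)^{1/2}+\delta_{uv}^2$. It follows that, for neighbours,

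$$|\sigma_S(u)-\sigma_S(v)|\le1,\qquad\int|w_S^u-w_S^v|\,d\mu\le2\sigma_S(u)+1.\tag{9}$$

*Part 1 (Sharp and Blurred Sets):* We find a subsequence, lattice cubes Q with sides tending to infinity, and a constant $A_0$, such that every $S\subseteq[K]$ is of one of two kinds:

- *sharp*: $\max_Q\sigma_S\le A_0$ along the whole subsequence;
- *blurred*: $\min_Q\sigma_S\to\infty$.

Start with the full lattice cubes and treat the sets S in turn. If $\max_Q\sigma_S$ is bounded, S is sharp. Otherwise, pass to a subsequence on which this maximum tends to infinity. Replace Q by a subcube containing a maximizer, with side tending to infinity but at most $\max_Q\sigma_S/(2D)$. By (9), S is now blurred. Sets treated earlier keep their kind.

We have $\sigma_{S^c}=\sigma_S$ and $\sigma_{S\cap S'}^2\le\sigma_S^2+\sigma_{S'}^2$. For the inequality, use $w_{S\cap S'}\le\min(w_S,w_{S'})$ where this minimum is at most 1/2, and $1-w_{S\cap S'}\le(1-w_S)+(1-w_{S'})$ elsewhere. Thus the sharp sets form an algebra. Call its atoms *blocks*, and number the groups so that each block is consecutive.

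*Part 2 (Static and Moving Samples):* Fix s, take a subcube of Q of side s, and identify it with T by a translation $u_0$. From now on, limits are taken along the subsequence, and implied constants may depend on s.

Put $\bar w_k=\min_{u\in T}w_k^u$, $\bar w_S=\sum_{k\in S}\bar w_k$, and $\delta=\sqrt K\max_{u,v\in T}\delta_{uv}$. Then $\int\delta^2d\mu=O(1)$ and $\sqrt{w_S^u}\le\sqrt{\bar w_S}+\delta$. Hence

$$0\le w_S^u-\bar w_S\le2\delta\sqrt{\bar w_S}+\delta^2.\tag{10}$$

The mass $b_k=\int(w_k^u-\bar w_k)\,d\mu=n_k-\int\bar w_k\,d\mu$ does not depend on u. By (10), $b_k=O(\sqrt{n_k})$.

Let ν be the product of μ and Lebesgue measure on $\mathcal Y=\{(x,a):0\le a<1-\sum_k\bar w_k(x)\}$. For each x, divide the range of a into consecutive intervals of lengths $w_k^u(x)-\bar w_k(x)$. Let $\kappa_u(x,a)$ be the index k of the interval containing a, and let $\ell_u(x,a)$ be the index of the block containing k.

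Since $\nu(\kappa_u=k)=b_k$, condition 1 of Definition 4.1 holds. The thresholds that define $\ell_u$ are $w_S^u-\bar w_S$ for at most K sharp sets S. By (9), condition 2 holds with $A=K(2A_0+1)$, which does not depend on s. Let F be the resulting count field.

Under the parameter u, a sample of group k can be generated as follows. With probability $1-b_k/n_k$, draw a *static* sample from $P_k=\bar w_k\mu/(n_k-b_k)$. Otherwise, draw a *moving* point from ν conditioned on $\kappa_u=k$, and report its first coordinate.

Since $b_k/n_k\to0$, (F1) shows that the collection of all moving points is within o(1) in total variation of the Poisson process Ξ. Let $M_k(u)$ count the points of this collection with $\kappa_u=k$, and put $\mathbf n=(n_1,\dots,n_K)$. Given the moving points, the unordered static sample has law $\mathsf L_{\mathbf n-M(u)}$.

Define the decoder as follows. Given Ξ and z, choose the first $v\in T$ with $F(v)=z$. Draw a sample from $\mathsf L_{\mathbf n-M(v)}$, add the first coordinates of Ξ, and return $N\hat\theta-u_0$. If there is no such v, or a sample size is negative, return any point. Negative sizes occur with probability tending to zero. Because T is finite, it now suffices to show, for all $u,v\in T$, that

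$$\mathbb 1\{F(u)=F(v)\}\cdot\mathrm{TV}\big(\mathsf L_{\mathbf n-M(u)},\mathsf L_{\mathbf n-M(v)}\big)\to0\quad\text{in probability}.\tag{11}$$

*Part 3 (Moves within Blocks):* Put $\Delta=M(u)-M(v)$ and $\bar\sigma_S^2=\int\min(\bar w_S,\bar w_{S^c})\,d\mu$. If S is sharp, then $\Delta(S)=0$ on the event $F(u)=F(v)$.

If S is blurred, then $\bar\sigma_S\ge\sigma_S(u)-O(1)\to\infty$. The variable Δ(S) has mean zero. Its variance is the ν-measure of the set where exactly one of $\kappa_u,\kappa_v$ lies in S. The section of this set at x has length at most $(w_S^u-\bar w_S)+(w_S^v-\bar w_S)$, and the same bound holds with $S^c$ in place of S. By (10) and the Cauchy–Schwarz inequality, the variance is $O(\bar\sigma_S+1)$. Therefore $\Delta(S)/\bar\sigma_S\to0$ in probability.

Give the pair $\{k,l\}$ the weight $\omega_{kl}=\int\min(\bar w_k,\bar w_l)\,d\mu$, and take a maximum spanning tree. By (F3), each tree edge e satisfies

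$$\bar\sigma_{S_e}^2\le\sum_{k\in S_e,\ l\notin S_e}\omega_{kl}\le K^2\omega_e.$$

Also by (F3), we can pass from $\mathbf n-M(u)$ to $\mathbf n-M(v)$ by moving $|\Delta(S_e)|$ draws across each tree edge e. On the event $F(u)=F(v)$, only edges with blurred $S_e$ are used, and for these $|\Delta(S_e)|/\sqrt{\omega_e}\to0$ in probability.

We have $\omega_{kl}\le\min(n_k,n_l)$ and $\mathbb EM_k(u)=O(\sqrt{n_k})$. So, with probability tending to one, the k-th size stays above $n_k/2+1$ throughout, for every k. Both $n_kP_k$ and $n_lP_l$ dominate $\min(\bar w_k,\bar w_l)\mu$, so Lemma 5.1 applies to each move. The total variation in (11) is thus at most $C\sum_e|\Delta(S_e)|/\sqrt{\omega_e}$, summed over the edges used. This proves (11). ■

## Appendix

### A. Proof of Lemma 4.2

The case u = v is trivial. For $k\ne l$, put $a_{kl}=\nu(\ell_u=k,\ell_v=l)$. Then $F(v)-F(u)$ is the sum of the vectors $\mathbf e_l-\mathbf e_k$ with independent $\mathrm{Poi}(a_{kl})$ coefficients.

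By condition 1 of Definition 4.1, $(a_{kl})$ is a circulation on [K]. It is therefore a sum of at most $K^2$ weighted simple directed cycles. Split the Poisson variables accordingly, so that each edge of a cycle of weight f carries its own independent $\mathrm{Poi}(f)$ coefficient.

Let Y and Y′ be independent and uniform on $\{0,\dots,\lfloor\sqrt f\rfloor\}$. By (F1), the probability mass function of $\mathrm{Poi}(f)$ is at least c times that of $\lfloor f\rfloor+Y-Y'$. Make this replacement for each of the at most $K^3$ coefficients. The terms $\lfloor f\rfloor$ cancel around each cycle. Hence the mass function of $F(v)-F(u)$ is at least c times that of $W-W'$, where W is the sum of the edge vectors with coefficients Y, and W′ is an independent copy. Since $\operatorname{Var}Y\le f$, we have $\operatorname{Var}W(S)\le d_S(\ell_u,\ell_v)$.

If W lies in a union of b disjoint cells with probability at least 3/4, then W and W′ share a cell with probability at least $9/(16b)$, by the Cauchy–Schwarz inequality. Taking the cells to be the points supplied by (F2) gives the first bound.

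For the second bound, Chebyshev's inequality places the first m coordinates of W, with probability at least 3/4, in a cube of side $C|u-v|^{1/2}$. Cover it by $C(1+|u-v|/R^2)^{m/2}$ cells of side R/m. Two zero-sum vectors in the same cell differ by at most R in every coordinate. ■

### B. Proof of Lemma 4.3

Say that a point has *type* $(k,l,j)$ if $(\ell_u,\ell_v,\ell_w)=(k,l,j)$ there. Put $g_{klj}=(\mathbf e_l-\mathbf e_k,\ \mathbf e_j-\mathbf e_k)$. These vectors lie in a space of dimension 2m. The pair $(F(v)-F(u),\,F(w)-F(u))$ is the sum of the $g_{klj}$ with independent Poisson coefficients, whose means are the ν-masses of the types.

On each cell $\{\ell_u=k,\ell_v=l\}$, let ℓ equal a value of $\ell_w$ that has the largest mass in that cell. For a pair of labellings, give the edge $\{i,j\}$ the ν-mass of the set where their values are i and j in either order. Take maximum spanning trees for the two pairs $(\ell_u,\ell_v)$ and $(\ell,\ell_w)$. We assign a vector to each of their edges.

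- For an edge $\{k,l\}$ of the first tree, of weight x, choose a type of mass at least $x/(2K)$ whose vector has first component $\pm(\mathbf e_l-\mathbf e_k)$.
- For an edge $\{i,j\}$ of the second tree, of weight x, we may assume that $\nu(\ell=i,\ell_w=j)\ge x/2$. Some cell $(k,l)$ with $\ell=i$ then has a type $(k,l,j)$ of mass at least $x/(2K^2)$. By the choice of ℓ, the type $(k,l,i)$ is at least as heavy. Choose the vector $g_{klj}-g_{kli}=(0,\mathbf e_j-\mathbf e_i)$.

The edge vectors of a spanning tree form a basis of the zero-sum vectors. So the 2m chosen vectors form a block triangular matrix with nonzero determinant. By multilinearity of the determinant, each difference can be replaced by one of its two terms while the determinant stays nonzero. We obtain 2m types with linearly independent vectors, one for each tree edge e, of mass at least $x_e/(2K^2)$, where $x_e$ is the weight of e.

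Condition on the counts of all other types. The event $F(u)=F(v)=F(w)$ then allows at most one value of these 2m counts. By (F1), its probability is at most $C\prod_e(1+x_e)^{-1/2}$, with the product taken over both trees.

By (F3), the sets $S_e$ of each tree form a basis, and $d_{S_e}\le K^2x_e$ for the corresponding pair of labellings. The product is therefore at most $C/\big(V(\ell_u,\ell_v)V(\ell,\ell_w)\big)$. ■

### C. Proof of Lemma 5.1

Let O be the common measure, normalized to a probability. For $j\in\{k,l\}$, put $q_j=\omega/(2n_j)\le1/2$ and write $P_j=q_jO+(1-q_j)P_j'$.

The total number of draws from groups k and l is the same under the two laws. Hence both unordered samples can be generated by one procedure from the numbers of draws from $P_k'$ and $P_l'$. These numbers are independent binomials. The distance in the lemma is thus at most

$$\sum_{j\in\{k,l\}}\mathrm{TV}\big(\mathrm{Bin}(c_j+1,1-q_j),\ \mathrm{Bin}(c_j,1-q_j)\big).$$

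For $B\sim\mathrm{Bin}(c_j,1-q_j)$, the j-th term is at most $\mathrm{TV}(B+1,B)$. By unimodality, this equals the largest atom of B, which is at most $C(c_jq_j(1-q_j))^{-1/2}$. Finally, $c_jq_j(1-q_j)\ge\omega/8$. ■
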